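# Lower Bounds on the Onset of Random Matrix Behavior in Energy-Conserving Qubit Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral form factor of a chaotic Hamiltonian is expected to follow the random matrix ramp after a time $t_{\rm ramp}$. For the open chain of $N$ qubits with Gaussian random nearest-neighbor couplings, Gharibyan, Hanada, Shenker and Tezuka found $t_{\rm ramp}\sim N^2$ numerically, far above their estimate $\log N$ for random circuits. We prove a power-law lower bound for this chain. Define $t_{\rm ramp}$ as the time after which the disorder-averaged form factor stays within an arbitrary fixed factor of its random matrix value. Then $\max_{n\le N}t_{\rm ramp}(n)\ge cN^{1/4}$. With a Gaussian energy filter of width $\sqrt N$, the bound is $c(N/\log N)^{1/16}$. Without the filter, the bound rises to $cN^2$ if each bond carries only two Gaussian couplings, and to $e^{cN}$ if it carries one. For a class of bounded, reflection-symmetric coupling laws, which need not allow weak bonds, it is $c\log N$. The proofs use reflection positivity in real time and a renewal equation in the length of the chain.

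## 1 Introduction and Summary

The energy levels of a chaotic quantum system are expected to be correlated like the eigenvalues of a random matrix. In the spectral form factor $\langle|{\rm Tr}\,e^{-itH}|^2\rangle$ these correlations produce a linear ramp.

Gharibyan, Hanada, Shenker and Tezuka [1] asked when the ramp begins in a many-body system. For one-dimensional random circuits they estimated $\log N$ without a conservation law and $N^2$ with a conserved spin. For time-independent chains their evidence was numerical. The local randomly coupled qubit (RCQ) chain, with up to 16 sites, gave a ramp time consistent with $N^2$, which they attributed to energy diffusion.

An analytic treatment is hard because the ramp is a remainder of order $Nt$ left by cancellations among $4^N$ phases. Terms that look negligible can be much larger than this, as Section 6 of [1] explains.

We avoid computing the form factor. Instead we show that its random matrix values at different lengths are inconsistent with each other at early times.

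The idea is as follows. A Hamiltonian chain of length $n$ has a ramp of order $nt$, because each energy window contributes separately and the bandwidth is extensive. A bond of the RCQ chain has nine couplings, so with probability of order $t^{-9}$ it is too weak to act within time $t$. The two sides then conserve energy separately, and the form factor is of order $(nt)^2$. There are about $n$ places for such a bond. These samples should therefore contribute $n^3t^{-7}$, which exceeds the supposed total $nt$ once $n\gg t^4$.

A proof must overcome two problems. First, a bond of strength $1/t$ might disturb the exponential cancellations. Second, contributions from different weak bonds overlap. Reflection positivity deals with the first problem, and a renewal equation deals with the second.

### 1.1 Summary of Results

Section 2 defines the ensembles and the ramp time. All chains are open, and the form factor is averaged over disorder. Our bounds concern
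$$T(N)=\max_{2\le n\le N}t_{\rm ramp}(n),$$
which equals $t_{\rm ramp}(N)$ if the ramp time increases with length. For large $N$ we prove the following.

| Chain | Lower bound on $T(N)$ | Result |
|---|---|---|
| Local RCQ | $cN^{1/4}$ | Theorem 1 |
| $\nu=2,3,4$ Gaussian couplings per bond | $cN^{2/(\nu-1)}$ | Theorem 2 |
| One Gaussian coupling per bond | $e^{cN}$ | Theorem 2 |
| Local RCQ, filter of width $\sqrt n$ | $c(N/\log N)^{1/16}$ | Theorem 3 |
| Bounded symmetric couplings, class (C) below | $c\log N$ | Theorem 4 |

Section 3 determines the cost of cutting a Gaussian bond. Section 4 shows that changing one bond, even to a complex value, cannot reveal a hidden contribution exponential in the length. Section 5 derives the renewal equation, and Section 6 proves the theorems. Two elementary lemmas are proved in the appendices.

We prove no upper bound on $t_{\rm ramp}$. For the RCQ chain we do not reach the conjectured exponent 2.

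#### Other relevant work

Logarithmic ramp times were obtained for solvable Floquet models in [2, 3]. Bertini, Kos and Prosen [4] proved that dual-unitary Floquet circuits follow the ramp at fixed times as $N\to\infty$. Locality and disorder alone therefore do not delay the ramp. There is no conflict with our argument, since a Floquet ramp does not grow with length.

The diffusive law $N^2$ has been derived for a conserved charge at infinite site dimension [5], and for energy within fluctuating hydrodynamics [6]. See also [7] for the relation between energy diffusion and spectral correlations.

The closest rigorous result is due to Ippoliti [8]. He embeds a dual-unitary circuit in a clock Hamiltonian and proves that, in one symmetry sector, the connected form factor has a ramp on time scales proportional to $N$. He notes on hydrodynamic grounds that local Hamiltonians should never have a bounded ramp time. We know of no published proof of a diverging lower bound for a generic qubit chain that conserves only energy.

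Several of our tools are borrowed. Spatial transfer matrices for the averaged form factor are used in [4, 9]. The boundary functional of Section 4 is a form of influence functional [10]. Reflection positivity comes from equilibrium statistical mechanics [11]. Weak bonds are a familiar source of Griffiths effects [12]. The auxiliary coin of Section 5 is the splitting device of Nummelin and of Athreya and Ney [13].

## 2 The Chains and Their Ramp Time

### 2.1 Ensembles

For $n\ge2$ let
$$H_n=\omega_n+\sum_{x=1}^n h_x\cdot\sigma_x+\sum_{x=1}^{n-1}\sum_{a,b=1}^3J_x^{ab}\,\sigma^a_x\sigma^b_{x+1}. \tag{1}$$
The scalar $\omega_n$, the fields $h_x$ and the real matrices $J_x$ are independent. The scalar is a centered Gaussian of variance $n-1$. We write $|J|$ for the Euclidean norm of the entries of $J$.

**(A) Local RCQ.** This is the model of Section 4.2.1 of [1], namely $\sum_x\sum_{a,b=0}^3J_x^{ab}\sigma_x^a\sigma_{x+1}^b$ with $\sigma^0=1$ and independent standard Gaussian coefficients. We have dropped an overall factor $1/4$, which changes the unit of time. In the form (1), the $\nu=9$ entries of $J_x$ are standard Gaussians. The components of $h_x$ are independent centered Gaussians of variance 2, except at the two end sites, where the variance is 1.

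**(B) Fewer couplings.** This is the same as (A), except that only a fixed set of $\nu$ entries of $J_x$ is kept, where $1\le\nu\le4$. Examples are the Ising, XY and XYZ chains with Gaussian couplings in random fields.

**(C) Bounded couplings.** The $h_x$ are identically distributed and bounded, and so are the $J_x$. The law of $J_x$ is invariant under $J\mapsto-J^{\mathsf T}$, and it dominates a positive multiple of Lebesgue measure on some cube in $\mathbb R^9$. For example, it may be uniform on an arbitrarily small ball about a nonzero antisymmetric matrix.

### 2.2 The ramp

Brackets denote the disorder average. Put
$$Z_n(t)={\rm Tr}\,e^{-itH_n},\qquad K_n(t)=\langle|Z_n(t)|^2\rangle,\qquad \rho_n(E)=\langle{\rm Tr}\,\delta(E-H_n)\rangle .$$
Adding the ramps and plateaus of all energy windows, as in [1], gives the random matrix prediction
$$K_n^{\rm RMT}(t)=\int\min\{t/2\pi,\ \rho_n(E)\}\,dE. \tag{2}$$

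Fix any tolerance $\Lambda>1$. We say that *the ramp holds at $(n,t)$* if
$$\Lambda^{-1}\le K_n(t)/K_n^{\rm RMT}(t)\le\Lambda .$$
Let $t_{\rm ramp}(n)\in[1,\infty]$ be the infimum of those $t_0\ge1$ for which the ramp holds at $(n,t)$ for all $t\ge t_0$.

Since $\Lambda$ is arbitrary, the constant factors distinguishing symmetry classes do not matter. The numerical criterion in [1] compares $K_n$ with a fitted line. Ours requires the slope to have the random matrix order of magnitude.

Positive constants $c,C$ may change from line to line. They depend only on the ensemble, on $\Lambda$, and on the filter parameter of Section 6.3. We use (2) only through the following bounds, proved in Appendix A.

**Lemma 1.** *In each ensemble:*

1. *$\mathbb P(\|H_n\|_{\rm op}>Cn)\le8^{-n}$.*
2. *$K_n^{\rm RMT}(t)\le Cnt$ for $t\ge1$.*
3. *For large $n$, $\rho_n(E)\ge e^{n/2}$ when $|E|\le n/4$. Hence $K_n^{\rm RMT}(t)\ge nt/4\pi$ for $t\le e^{n/2}$.*

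The scalar $\omega_n$ does not affect $|Z_n|$, so we omit it when working with $K_n$. In Sections 4 and 5 the time $t\ge1$ is fixed.

## 3 Cutting a Gaussian Bond

To cut a bond we must recover the value of $Z_n$ at $J_x=0$ from its values at Gaussian $J_x$. We do this with a truncated Hermite expansion.

Let $\mu$ be the standard Gaussian measure on $\mathbb R^\nu$, and let $\psi_\beta$, $\beta\in\mathbb N_0^\nu$, be its orthonormal Hermite polynomials. For a function $F$ with values in a Hilbert space and an integer $D\ge1$, put
$$\|F\|_\mu^2=\int\|F\|^2d\mu,\qquad \hat F_\beta=\int F\psi_\beta\,d\mu,$$
$$F_D=\sum_{|\beta|\le D}\hat F_\beta\psi_\beta,\qquad \kappa_D=\sum_{|\beta|\le D}\psi_\beta(0)^2 .$$

**Lemma 2.** *Suppose $F$ is entire on $\mathbb C^\nu$ and $\|F(z)\|\le Be^{\tau|z|}$. Then for $y\in\mathbb R^\nu$,*
$$\|F(iy)-F_D(iy)\|\le3^\nu\,2^{-D}B\,e^{9\tau^2+|y|^2/2}, \tag{3}$$
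$$\|F_D(iy)\|\le2^{(D+\nu)/2}e^{|y|^2/2}\|F\|_\mu, \tag{4}$$
$$\|F_D(0)\|\le\kappa_D^{1/2}\|F\|_\mu,\qquad 1\le\kappa_D\le e\,(D+1)^{\nu/2}. \tag{5}$$

The proof is in Appendix B.

Fix a bond $x$, and write $Z_n[J]$ for $Z_n(t)$ with $J_x$ replaced by a complex matrix $J$. We regard it as an element of $L^2$ of the remaining random variables, with norm $\|\cdot\|$. The Dyson series shows that it is entire in $J$ and that
$$\|Z_n[J]\|\le2^ne^{3t|J|}. \tag{6}$$

With this bound, (3) requires $D\sim t^2+n$, and a cut costs $\kappa_D\lesssim(t^2+n)^{\nu/2}$. That is enough for (B). For (A) we need lengths $n\sim t^4$, so the factor $2^n$ in (6) has to be removed.

## 4 Reflection Positivity in Real Time

This section concerns (A) and (C).

### 4.1 The boundary functional

A *history* $\eta$ consists of an integer $k\ge0$, times $0<\tau_1<\dots<\tau_k<t$, and labels $a_1,\dots,a_k\in\{1,2,3\}$. Let $d\eta$ denote summation over $k$ and the labels together with integration over the times. Thus $\int\gamma^k\,d\eta=e^{3\gamma t}$.

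Let $H$ be the part of (1) supported on the first $x$ sites of a longer chain. Define
$$\Phi_x(\eta)={\rm Tr}\left[e^{-iH(t-\tau_k)}\sigma_x^{a_k}e^{-iH(\tau_k-\tau_{k-1})}\cdots\sigma_x^{a_1}e^{-iH\tau_1}\right].$$
Let $\Phi_0$ be the indicator of the empty history.

For $\gamma>0$, put $\Phi_x^\gamma(\eta)=\gamma^{k/2}\Phi_x(\eta)$. Since $|\Phi_x|\le2^x$, this is a random vector in $L^2(d\eta)$. Let $\Omega_x(\gamma)$ be the average of the rank-one operator $\Phi_x^\gamma(\Phi_x^\gamma)^\dagger$, and let $S_x(\gamma)$ be its Hilbert–Schmidt norm.

Take $\gamma_0=12t$ in (A) and $\gamma_0=1$ in (C), and set
$$s_x=S_x(\gamma_0),\qquad \Theta=4\left\langle e^{3t|J_1|^2/\gamma_0}\right\rangle .$$
Then $s_0=1$. In (A) we have $\Theta=4\cdot2^{9/2}<100$, and in (C) we have $\Theta\le e^{Ct}$.

**Lemma 3.** *For bond $x$ of the chain of length $n$, and every complex $J$,*
$$\|Z_n[J]\|\le\Theta\,e^{3t|J|}\,(s_{x-1}s_{n-x-1})^{1/2}. \tag{7}$$
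*For the middle bond of the chain of length $2x$,*
$$\|Z_{2x}[-i\gamma_0\mathbb 1]\|=s_x. \tag{8}$$

*Proof.* **Reflection.** Let $H^-$ be $H$ with every bond matrix negated and the fields unchanged. Take the entrywise complex conjugate inside the trace defining $\Phi_x$, and then conjugate by $\bigotimes_y\sigma^2_y$. Together these operations send each Pauli matrix to its negative and $e^{-isH}$ to $e^{-isH^-}$. The functional of $H^-$ is therefore $(-1)^k\overline{\Phi_x}$.

Reflecting the sites to the right of bond $x$ transposes their bond matrices. Since $J^{\mathsf T}$ and $-J$ have the same law, the functional of the right part has the law of $(-1)^k\overline{\Phi'_{n-x}}$. Here $\Phi'_{n-x}$ is a copy of $\Phi_{n-x}$ independent of $\Phi_x$.

Expand $Z_n[J]$ in powers of the bond. The trace in each term factorizes, so $Z_n[J]$ has the law of
$$\sum_k\int d^k\tau\sum_{a,b}\ \overline{\Phi'_{n-x}(b,\tau)}\ \prod_{l=1}^k\left(iJ^{a_lb_l}\right)\Phi_x(a,\tau)
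=(\Phi'^{\,\gamma}_{n-x})^\dagger\,W\,\Phi_x^\gamma .$$
The operator $W$ acts on the labels of histories of length $k$ as $(iJ^{\mathsf T}/\gamma)^{\otimes k}$. By independence,
$$\|Z_n[J]\|^2={\rm Tr}\left[\Omega_{n-x}(\gamma)\,W\,\Omega_x(\gamma)\,W^\dagger\right].$$
For $J=-i\gamma\mathbb 1$ we have $W=1$, which proves (8). For $|J|\le\gamma$ the operator $W$ is a contraction, so Cauchy–Schwarz gives
$$\|Z_n[J]\|^2\le S_x(\gamma)S_{n-x}(\gamma). \tag{9}$$

**Adding a site.** Expand $\Phi_x$ in powers of its last bond $J=J_{x-1}$, taking $J=0$ if $x=1$. This gives
$$\Phi_x(\eta')=\int\mathcal T(\eta',\eta)\,\Phi_{x-1}(\eta)\,d\eta,\qquad
\mathcal T(\eta',\eta)=(-i)^k\sum_b\Big(\prod_{l=1}^kJ^{a_lb_l}\Big)\chi(b,\tau;\eta').$$
Here $\chi$ is the trace over qubit $x$ of a product of Pauli matrices and evolutions in the field $h_x$. In particular $|\chi|\le2$, and $\mathcal T$ is independent of $\Phi_{x-1}$.

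Let $k'$ be the length of $\eta'$. The weighted kernel $\gamma^{k'/2}\,\mathcal T(\eta',\eta)\,\gamma_0^{-k/2}$ maps $\Phi_{x-1}^{\gamma_0}$ to $\Phi_x^\gamma$. Its squared Hilbert–Schmidt norm is at most
$$4e^{3\gamma t}\sum_k\frac{(t/\gamma_0)^k}{k!}\Big[\sum_a\Big(\sum_b|J^{ab}|\Big)^2\Big]^k\le4e^{3\gamma t}e^{3t|J|^2/\gamma_0}.$$
The operator $\Omega_x(\gamma)$ is the average of $\Omega_{x-1}(\gamma_0)$ multiplied by this kernel on the left and by its adjoint on the right. Hence
$$S_x(\gamma)\le\Theta\,e^{3\gamma t}s_{x-1}.$$
Substitute this in (9) and let $\gamma\downarrow|J|$ to obtain (7). ∎

### 4.2 Removing the Hilbert space dimension

Equation (7) bounds every value of a bond in terms of the numbers $s_x$. Equation (8) identifies $s_x$ with one particular value of a bond. The two statements combine into a recursion.

**Proposition 4.** *In (A), for every bond and every complex $J$,*
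$$\|Z_n[J]\|\le e^{Ct^2+3t|J|}\Big(1+\max_{1\le j<n}K_{2j}(t)\Big)^{1/2}.$$

*Proof.* Let $F(J)=Z_{2x}[J]$, with $J$ on the middle bond. Then $\|F\|_\mu^2=K_{2x}(t)$. By (7), Lemma 2 applies with $B=100s_{x-1}$ and $\tau=3t$.

Take $y=-12t\,\mathbb 1$, so that $|y|^2=432t^2$. Equations (3), (4) and (8) give
$$s_x\le2^{(D+9)/2}e^{216t^2}K_{2x}(t)^{1/2}+100\cdot3^9\,2^{-D}e^{297t^2}s_{x-1}.$$
For $D=\lceil451t^2\rceil$ the coefficient of $s_{x-1}$ is at most $1/2$. Iterating from $s_0=1$ yields
$$s_x\le1+e^{Ct^2}\max_{1\le j\le x}K_{2j}(t)^{1/2}.$$
Now use (7). ∎

## 5 A Renewal Equation in the Length

This section concerns (A) and (B). For a weight $\epsilon>0$ put
$$U(m)=1+\epsilon\sum_{1\le j<m}K_{2j}(t).$$
We show that once $U$ grows faster than linearly, it must go on to grow exponentially. The ramp would make it grow quadratically.

**Proposition 5.** *There is a constant $c_0\in(0,1)$ with the following property. Let $t,w\ge1$, let $M\le e^w$ be a positive integer, and suppose $K_{2j}(t)\le e^w$ for $j\le2M$. Suppose also that*
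$$\epsilon\le c_0(t^2+w)^{-9/2}\ \text{ in (A)},\qquad \epsilon\le c_0(t^2+w+M)^{-\nu/2}\ \text{ in (B)}. \tag{10}$$
*Then for positive integers $\ell,R,q$ with $qR\ell\le M$,*
$$U(R\ell)\ge6R\,U(\ell)\quad\Longrightarrow\quad U(qR\ell)\ge2^{q-2}.$$

*Proof.* **Accuracy of a cut.** Let $F(J)=Z_{2m}[J]$ for any bond of a chain with $m\le M$. In (A), use Proposition 4 and take $D=\lceil C(t^2+w)\rceil$. In (B), use (6) and take $D=\lceil C(t^2+w+M)\rceil$. For large enough $C$, equation (3) gives
$$\|F(0)-F_D(0)\|\le r:=e^{-3w}/6. \tag{11}$$
By (5), we can choose $c_0$ so that $p:=\epsilon\kappa_D\le1/8$.

**Projectors.** We cut only the even bonds $2j$, with $1\le j<m$. The two fields next to such a bond have variance 2, whereas the end fields of a chain have variance 1. An auxiliary coin corrects this mismatch.

On $\mathbb R^6$, the centered Gaussian density of variance 2 is at least $1/8$ of the density of variance 1. We can therefore adjoin a coin $\xi_j$ with $\mathbb P(\xi_j=1)=p$ such that, given $\xi_j=1$, the pair $(h_{2j},h_{2j+1})$ is standard Gaussian. We do this independently for each $j$ and independently of the bonds. The law of $H_{2m}$ is unchanged.

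The function $\varphi=\kappa_D^{-1/2}\sum_{|\beta|\le D}\psi_\beta(0)\psi_\beta$ is a unit vector in $L^2(\mu)$. On $L^2$ of all the random variables, let $P_j$ be the projection onto $\varphi$ in the variable $J_{2j}$, multiplied by the indicator of $\xi_j=1$. The $P_j$ are commuting orthogonal projectors. With $F$ referring to bond $2j$,
$$P_jZ_{2m}=\kappa_D^{-1/2}\,\mathbf 1_{\xi_j=1}\,\varphi(J_{2j})\,F_D(0). \tag{12}$$

**The first cut.** Put $Q_j=\prod_{i<j}(1-P_i)$. Orthogonality gives
$$K_{2m}=\|Q_mZ_{2m}\|^2+\sum_{j=1}^{m-1}\|Q_jP_jZ_{2m}\|^2. \tag{13}$$
Define $f_j=\epsilon\|Q_jZ_{2j}\|^2\ge0$, computed in the chain of length $2j$.

The value $F(0)$ is the product of the traces of the two pieces. Given $\xi_j=1$, the pieces are independent chains of lengths $2j$ and $2(m-j)$, each with exactly its original law. The operator $Q_j$ acts only on the variables of the left piece.

Replacing $F_D(0)$ by $F(0)$ in (12) therefore turns the $j$th summand of (13) into
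$$\frac p{\kappa_D}\,\|Q_jZ_{2j}\|^2\,K_{2(m-j)}=f_jK_{2(m-j)}.$$
By (11), the replacement changes the norm by at most $r$. It changes the squared norm by at most $r(2e^{w/2}+r)\le3re^{w/2}$.

Set $u_0=1$ and $u_m=\epsilon K_{2m}$. Multiplying (13) by $\epsilon\le1$ gives, for $1\le m\le M$,
$$u_m=\sum_{j=1}^mf_ju_{m-j}+\delta_m,\qquad \sum_{m=1}^M|\delta_m|\le3M^2re^{w/2}\le\tfrac12 .$$

Let $v_0=1$ and $v_m=\sum_{j=1}^mf_jv_{m-j}$, and put $V(m)=\sum_{0\le j<m}v_j$. Induction gives $u_m=v_m+\sum_{j=1}^m\delta_jv_{m-j}$. Summing over $m$,
$$\tfrac12V(m)\le U(m)\le\tfrac32V(m)\qquad(m\le M).$$
With $L=R\ell$, it now suffices to show that $V(L)\ge2R\,V(\ell)$ implies $V(qL)\ge2^{q-1}$.

**Growth of the renewal sequence.** Discard the $f_j$ with $j\ge L$. This leaves $v_j$ unchanged for $j<L$ and can only decrease the later terms.

Suppose first that $\sum_jf_j\le1$. Then $v_j$ is the probability that a walk from 0, with step probabilities $f_j$ and killed with the remaining probability, visits $j$. Consider any block of $\ell$ consecutive integers. Restarting the walk at its first visit shows that the expected number of visits to the block is at most $V(\ell)$. Hence $V(L)\le R\,V(\ell)$, contrary to assumption.

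So there is a $z\in(0,1)$ with $\sum_jf_jz^j=1$. The numbers $v_jz^j$ are the visiting probabilities of the walk with step probabilities $f_jz^j$. The same argument gives
$$z^LV(L)\le\sum_{j<L}v_jz^j\le R\sum_{j<\ell}v_jz^j\le R\,V(\ell).$$
Thus $z^{-L}\ge2$. This walk is never killed and its steps are shorter than $L$, so it visits every block of $L$ consecutive nonnegative integers. Consequently
$$V(qL)\ge z^{-(q-1)L}\sum_{(q-1)L\le j<qL}v_jz^j\ge2^{q-1}.\qquad∎$$

## 6 Bounds on the Ramp Time

### 6.1 Local RCQ

**Theorem 1.** *In (A), for every $\Lambda>1$ there is $c>0$ such that the following holds for all large $N$. At every time $1\le t\le cN^{1/4}$, the ramp fails at $(n,t)$ for some $n\le N$. In particular $T(N)\ge cN^{1/4}$.*

*Proof.* Suppose the ramp holds at $(n,t)$ for every $n\le N$. By Lemma 1 there is a constant $\lambda\ge1$ such that, for $2m\le N$,
$$K_{2m}(t)\le\lambda mt,\qquad\text{and}\qquad K_{2m}(t)\ge mt/\lambda\ \text{ if $m$ is large and $t\le e^m$}.$$

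Put $R=\lceil48\lambda^2\rceil$, and fix an integer $q$ with $2^{q-2}>1+\lambda q^2R^2$. Both are independent of $N$ and $t$. Set
$$\ell=\lfloor N/(4qR)\rfloor,\qquad M=qR\ell,\qquad w=\log(\lambda Nt),\qquad \epsilon=\frac1{t\ell^2}.$$
Then $M\le e^w$, and $K_{2j}(t)\le e^w$ for $j\le2M$. For large $N$ and $t\le e^\ell$ we obtain
$$U(\ell)\le2\lambda,\qquad U(R\ell)\ge\frac1{\lambda\ell^2}\sum_{m=\ell}^{R\ell-1}m\ge\frac{R^2}{4\lambda},\qquad U(qR\ell)\le1+\lambda q^2R^2.$$
Thus $U(R\ell)\ge6R\,U(\ell)$, while $U(qR\ell)<2^{q-2}$. This contradicts Proposition 5 whenever (10) holds.

In (A), condition (10) reads $c_0t\ell^2\ge(t^2+w)^{9/2}$. It holds for $t\le cN^{1/4}$ when $c$ is small and $N$ is large, and so does $t\le e^\ell$. ∎

### 6.2 Chains with fewer couplings

Bonds with fewer couplings are cheaper to cut. With two couplings, the bound reaches the scaling that [1] proposed for local chains. With one, it is much larger.

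**Theorem 2.** *In (B), for every $\Lambda>1$ and all large $N$,*
$$T(N)\ge cN^{2/(\nu-1)}\quad(\nu=2,3,4),\qquad T(N)\ge e^{cN}\quad(\nu=1).$$

*Proof.* Repeat the preceding proof at a time $t$ with $\sqrt N\le t\le e^\ell$. Then $w+M\le Ct^2$, so (10) follows from $\ell^2\ge Ct^{\nu-1}$.

For $\nu=2,3,4$, take $t=cN^{2/(\nu-1)}$ with $c$ small. For $\nu=1$, take $t=e^\ell$. All the conditions hold for large $N$, so the ramp fails at this time for some $n\le N$. ∎

### 6.3 The Gaussian filter

A delay might come from the edges of the spectrum and leave a ramp hidden underneath. To remove the edges, [1] introduced the filter $e^{-\alpha H^2}$ and argued for $\alpha$ of order $1/n$. Fix $\alpha_0>0$ and put
$$Y_n(t)={\rm Tr}\,e^{-\alpha_0H_n^2/n-itH_n},\qquad G_n(t)=\langle|Y_n(t)|^2\rangle .$$
Here $H_n$ includes the scalar $\omega_n$.

The prediction $G_n^{\rm RMT}$ is (2) with the weight $e^{-2\alpha_0E^2/n}$ inserted. It is at most $Ct\sqrt n$. By Lemma 1 it is at least $ct\sqrt n$ for large $n$ and $t\le e^{n/2}$. Define $T^{\rm filt}(N)$ in the same way as $T(N)$, with $G$ in place of $K$.

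**Theorem 3.** *In (A), for every $\Lambda>1$, every $\alpha_0>0$ and all large $N$,*
$$T^{\rm filt}(N)\ge c\,(N/\log N)^{1/16}.$$

Let $g_n$ be the centered Gaussian density of variance $2\alpha_0/n$. Then
$$Y_n(t)=\int g_n(s)Z_n(t+s)\,ds. \tag{14}$$
We first show that the filter cannot hide a very large form factor. Physically, the two halves of a chain can have opposite energies.

**Lemma 6.** *In (A), for $t\ge1$ and all $n$ above a constant,*
$$K_n(t)^2\le C(t^2+n)^9\,\big(1+G_{2n}(t)\big).$$

*Proof.* Regard $Z_{2n}(t+s)$ as a function of all 16 original coefficients of its middle bond. Lemma 2 applies with $B=4^n$ and $\tau=4|t+s|$. The error (3) at $y=0$ is at most $3^{16}2^{-D}4^ne^{288t^2+288s^2}$.

For large $n$ and $D=\lceil C(t^2+n)\rceil$, the integral of this error against $g_{2n}$ is at most 1. Let $Y^{\rm cut}$ be $Y_{2n}(t)$ with the 16 coefficients set to zero. Equations (5) and (14) give
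$$\|Y^{\rm cut}\|\le1+C(t^2+n)^4\,G_{2n}(t)^{1/2}. \tag{15}$$

Put $\theta=(\alpha_0/n)^{1/2}$, and for real $z,z'$ let
$$\mathcal C(z,z')=\langle Z_n(t+\theta z)\,Z_n(-t-\theta z')\rangle .$$
This is real, because $H_n$ and $-H_n$ have the same law. The two halves of the cut chain are independent copies of $H_n$. Hence $\|Y^{\rm cut}\|^2=\int\mathcal C^2\,d\mu=\|\mathcal C\|_\mu^2$.

Define $\tilde{\mathcal C}$ by inserting the indicator of $\|H_n\|_{\rm op}\le Cn$ into the average. By Lemma 1, $|\mathcal C-\tilde{\mathcal C}|\le1$ on $\mathbb R^2$. The function $\tilde{\mathcal C}$ is entire and satisfies the hypothesis of Lemma 2 with $\nu=2$, $B=4^n$ and $\tau=C\sqrt n$. Taking $D=\lceil Cn\rceil$ gives
$$K_n(t)=\mathcal C(0,0)\le2+C\sqrt n\,\big(1+\|\mathcal C\|_\mu\big).$$
Combine this with (15). ∎

*Proof of Theorem 3.* Suppose $T^{\rm filt}(N)<t_1:=c_1(N/\log N)^{1/16}$, where $c_1$ will be chosen small. Put
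$$d=3\sqrt{\alpha_0},\qquad t=t_1+d,\qquad q=\lceil12\log N\rceil,\qquad L=\lfloor N/(16q)\rfloor .$$
The choice of $d$ ensures that $4^n\int_{|s|>d}g_n\le1$ for every $n$.

For $L\le m<2L$ we have $g_{2m}\le\sqrt2\,g_{2L}$. Jensen's inequality in (14) therefore gives
$$ct\sqrt L\le G_{2m}(t)\le1+\sqrt2\int_{|s|\le d}g_{2L}(s)K_{2m}(t+s)\,ds .$$
Sum over $m$. There is then a single time $t'\in[t_1,t_1+2d]$ with
$$\sum_{L\le m<2L}K_{2m}(t')\ge c\,tL^{3/2}.$$

The filtered ramp also holds at $t'$. For large $N$, Lemma 6 thus gives $K_n(t')\le N^6$ for all $n\le N/2$. The finitely many lengths not covered by that lemma satisfy $K_n\le4^n$.

Apply Proposition 5 at time $t'$ with
$$w=6\log N,\qquad M=2qL,\qquad \ell=1,\qquad R=2L,\qquad \epsilon=c_0(t'^2+w)^{-9/2}.$$
For large $N$ we have $\epsilon\ge ct^{-9}$. Also $U(1)=1$, and $U(2L)\ge ct^{-8}L^{3/2}\ge12L$ if $c_1$ is small enough. The proposition gives
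$$2^{q-2}\le U(M)\le1+N^7,$$
which is false for large $N$. ∎

### 6.4 Chains without weak bonds

Reflection positivity alone gives a diverging bound, even when no bond can be weak.

**Theorem 4.** *In (C), for $t\ge1$ and $x\ge2$,*
$$K_x(t)\le1+e^{Ct}\max_{1\le j\le x}K_{2j}(t)^{1/2}. \tag{16}$$
*Consequently $T(N)\ge c\log N$ for every $\Lambda>1$ and all large $N$.*

*Proof.* Let $\pi$ be the law of a bond. There is a constant $C_1\ge1$ such that every Hilbert-space-valued polynomial $P$ of degree at most $D$, with $D\ge1$, satisfies
$$\|P(-i\mathbb 1)\|\le C_1^D\,\|P\|_{L^2(\pi)}.$$
To see this, expand $P$ in orthonormal product Legendre polynomials on the cube in (C). At most $(D+1)^9$ of them occur, and by the three-term recurrence each is bounded by $C^D$ at the fixed point $-i\mathbb 1$. Cauchy–Schwarz and the lower bound on $\pi$ give the claim.

Let $F(J)=Z_{2x}[J]$, with $J$ on the middle bond, and let $P$ be its Taylor polynomial of degree $D$ at zero. Choose $r_0\ge\sqrt3$ so that $\pi$ is supported in $|J|\le r_0$. Cauchy's estimate along complex lines, together with (7), gives
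$$\|F(J)-P(J)\|\le(2C_1)^{-D}\,\Theta\,e^{6C_1r_0t}s_{x-1}\qquad(|J|\le r_0).$$
By (8) it follows that
$$s_x\le C_1^DK_{2x}(t)^{1/2}+2^{1-D}\,\Theta\,e^{6C_1r_0t}s_{x-1}.$$

For $D=\lceil Ct\rceil$ the last coefficient is at most $1/2$. Iteration bounds $s_x$ by the right side of (16). The diagonal element of $\Omega_x(1)$ on the empty history is $K_x(t)$, so $K_x(t)\le s_x$. This proves (16).

Suppose now that the ramp holds at $(n,t)$ for all $n\le N$, where $1\le t\le\log N$. Taking $x=\lfloor N/2\rfloor$ in (16) and using Lemma 1 gives $cNt\le1+e^{Ct}(CNt)^{1/2}$. For large $N$ this forces $t>c\log N$. ∎

## 7 Closing Remarks

Energy conservation enters the proofs through one fact: the slope of a Hamiltonian ramp grows with the size of the system. This is enough to rule out a polylogarithmic ramp time for the local RCQ chain, with or without the filter. It also rules out a bounded ramp time throughout class (C).

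We have not derived diffusion. The powers in Theorems 1–3 come from weak bonds, and they concern the disorder average, which rare samples can dominate. In particular, the exponential bound for the Gaussian Ising chain makes no claim about localization or about level statistics in a typical sample. It shows that the law $t_{\rm ramp}\sim N^2$ cannot hold for the averaged form factor of every disordered local Hamiltonian.

For the RCQ chain, the gap between $N^{1/4}$ and $N^2$ remains open. In the renewal argument, a cut of weight $t^{-\nu}$ gives the exponent $2/(\nu-1)$. Reaching $N^2$ by this route would require separating two stretches of the chain at a cost $t^{-2}$ while leaving the bonds between them strong.

## Appendix A: Proof of Lemma 1

The norm $\|H_n\|_{\rm op}$ is at most the sum of the absolute values of the coefficients in (1). Hence $\langle e^{\|H_n\|_{\rm op}}\rangle\le e^{Cn}$, and Markov's inequality gives part 1.

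In (2), the range $|E|\le Cn$ contributes at most $Cnt/\pi$. The remaining range contributes at most $2^n8^{-n}$. This gives part 2.

Put $H'=H_n-\omega_n$. Orthogonality of Pauli strings gives $\langle{\rm Tr}\,H'^2\rangle\le Cn2^n$. By Chebyshev's inequality, the expected number of eigenvalues of $H'$ in $[-C\sqrt n,C\sqrt n]$ is at least $2^{n-1}$. Averaging over $\omega_n$, we find for $|E|\le n/4$
$$\rho_n(E)\ge\frac{2^{n-1}}{\sqrt{2\pi n}}\exp\left[-\frac{(n/4+C\sqrt n)^2}{2(n-1)}\right].$$
Since $\log2-1/32>1/2$, part 3 follows. ∎

## Appendix B: Proof of Lemma 2

Mehler's formula states that, for $0\le s<1$ and $x,y\in\mathbb R^\nu$,
$$\sum_\beta s^{|\beta|}|\psi_\beta(x+iy)|^2=(1-s^2)^{-\nu/2}\exp\left[\frac{s|x|^2}{1+s}+\frac{s|y|^2}{1-s}\right]. \tag{17}$$

Taking $s=1/2$ gives
$$\sum_{|\beta|\le D}|\psi_\beta(iy)|^2\le2^D(4/3)^{\nu/2}e^{|y|^2}.$$
Taking $s=D/(D+1)$ and $x=y=0$ gives $\kappa_D\le e(D+1)^{\nu/2}$. The constant polynomial gives $\kappa_D\ge1$. Cauchy–Schwarz and Parseval's identity now prove (4) and (5).

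For (3), the generating function of the Hermite polynomials gives
$$\mathcal G(z):=\int F(z+J)\,d\mu(J)=\sum_\beta\hat F_\beta\frac{z^\beta}{\sqrt{\beta!}}.$$
Since $\tau|J|\le\tau^2+|J|^2/4$, we have $\|\mathcal G(z)\|\le2^{\nu/2}Be^{\tau^2+\tau|z|}$.

Let $\zeta\in\mathbb C^\nu$ have independent standard complex Gaussian entries. The monomials $\zeta^\beta/\sqrt{\beta!}$ are orthonormal. Using $2\sqrt8\,\tau|\zeta|\le16\tau^2+|\zeta|^2/2$, we obtain
$$\sum_\beta8^{|\beta|}\|\hat F_\beta\|^2=\mathbb E\,\|\mathcal G(\sqrt8\,\zeta)\|^2\le4^\nu B^2e^{18\tau^2}. \tag{18}$$

By (17) and (18), the Hermite series converges locally uniformly on $\mathbb C^\nu$. Its sum is entire and equals $F$ almost everywhere on $\mathbb R^\nu$, so it equals $F$ everywhere. Finally, (17) with $s=1/2$ gives
$$\sum_{|\beta|>D}8^{-|\beta|}|\psi_\beta(iy)|^2\le4^{-D}(4/3)^{\nu/2}e^{|y|^2}.$$
Cauchy–Schwarz with (18) proves (3). ∎
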